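# A Short Convergence Proof for the Hybrid Spectral Gradient Projection Method for Monotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract :** We give a short proof of the global convergence theorem of Awwal, Kumam, Abubakar, Wakili and Pakkaranang for their hybrid spectral gradient projection method. As in their analysis, the mapping $F$ is monotone and $L$-Lipschitz on $\mathbb{R}^n$ and has a zero in the closed convex constraint set. The proof rests on one observation: the line search, with parameter $\sigma$, keeps the angle between the residuals at the iterate and at the accepted trial point at most $\arctan(L/\sigma)$. It follows that each iteration lowers the squared distance to every solution by at least a fixed multiple of $\|F(x_k)\|^2$. Summing this inequality proves the theorem and gives an explicit iteration bound.

**Keywords :** spectral gradient method; nonlinear monotone equations; projection method; global convergence

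**2010 Mathematics Subject Classification :** 90C30; 90C56; 65K05

## 1 Introduction

Let $\Omega\subset\mathbb{R}^n$ be nonempty, closed and convex. We study the problem

$$F(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $F:\mathbb{R}^n\to\mathbb{R}^n$ is monotone, meaning that $\langle F(x)-F(y),x-y\rangle\ge 0$ for all $x,y\in\mathbb{R}^n$.

Many derivative-free methods for (1.1) descend from the scheme of Solodov and Svaiter [10], which projects the iterate onto a hyperplane separating it from the solutions. Wang et al. [12] adapted this scheme to convex constraints. Zhang and Zhou [16] and Yu et al. [15] combined it with spectral directions. Awwal et al. [2] then introduced the hybrid spectral gradient (HSG) method. Their main result [2, Theorem 3.3] is that $\liminf_{k\to\infty}\|F(x_k)\|=0$ when $F$ is also Lipschitz continuous and (1.1) is solvable.

The proof in [2] bounds the iterates $x_k$, the values $F(x_k)$, the trial points $z_k$ and the values $F(z_k)$, in that order. It deduces that $\sum\|x_k-z_k\|^4<\infty$, bounds the directions, and reaches a contradiction along nested subsequences. General frameworks for such methods appear in Gonçalves and Menezes [5] and Jin et al. [8], and the proof in [8, Lemma 4.2 and Theorem 4.1] follows the same plan. For Lipschitz mappings, the final contradiction can be replaced by a standard lower bound on the step; see [8, Lemma 4.3] and Hamiss et al. [6, Lemma 7 and Theorem 2]. This gives the shortest earlier route to the theorem that we know. For the HSG line search, that route still passes through the boundedness estimates and the sum of fourth powers.

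We replace that part of the argument by a bound on one angle. The convergence of the residuals then follows from a single telescoping inequality. It needs no boundedness estimate, upper bound on the spectral parameter, subsequence or argument by contradiction.

The other ingredients are known, and we prove them again for completeness. The separation inequality comes from [10], the lower bound on the spectral parameter is essentially [2, Remark 2.1], and the step bound is the standard one just mentioned. The use of an angle also has a precedent: the error criterion of Solodov and Svaiter [11] is designed to keep the corresponding angle away from $\pi/2$. A decrease proportional to the squared residual is classical for extragradient and projection-contraction methods [9, 7] under their own step rules; see [13, 14] for recent residual bounds for related methods. Our contribution is to observe that the HSG line search already enforces an angle bound, whatever the length of the accepted step. We are not aware of an earlier proof that uses this.

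Section 2 recalls the method, and Section 3 contains the proof. Section 4 gives two examples, on the sharpness of the main estimate and on the monotonicity assumption.

## 2 Motivation and the method

We write $\|\cdot\|$ for the Euclidean norm and $P_\Omega$ for the nearest-point projection onto $\Omega$. The only property of $P_\Omega$ that we need is the standard inequality

$$\|P_\Omega(x)-y\|\le\|x-y\|,\quad x\in\mathbb{R}^n,\ y\in\Omega. \tag{2.1}$$

Throughout Sections 2 and 3, $F$ is monotone on $\mathbb{R}^n$ and the two assumptions of [2] hold:

**(Ai).** There is $L>0$ such that $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb{R}^n$.

**(Aii).** The set $\Lambda=\{x\in\Omega:F(x)=0\}$ is nonempty.

The method of [2] averages a parameter $\lambda_k$ of Barzilai–Borwein type [3] and a parameter $\gamma_k$ of the type in [4], with a weight $\theta_k$ taken from [1].

**Algorithm 1 (HSG [2])**

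**Step 0.** Choose $x_0\in\Omega$, $\rho\in(0,1)$, $\sigma,\kappa,r>0$ and $\epsilon\ge0$. Put $k=0$.

**Step 1.** Stop if $\|F(x_k)\|\le\epsilon$.

**Step 2.** Put $d_k=-\tau_kF(x_k)$. Here $\tau_0=1$, and for $k\ge1$,

$$\tau_k=(1-\theta_k)\lambda_k+\theta_k\gamma_k,\qquad \theta_k=1-\frac{\langle F(x_k),d_{k-1}\rangle^2}{\|F(x_k)\|^2\|d_{k-1}\|^2}\in[0,1],$$

$$\lambda_k=\frac{\|s_{k-1}\|^2}{\langle\nu_{k-1},s_{k-1}\rangle},\qquad \gamma_k=\frac{\|s_{k-1}\|}{\|\nu_{k-1}\|},$$

with $s_{k-1}=x_k-x_{k-1}$ and $\nu_{k-1}=F(x_k)-F(x_{k-1})+rs_{k-1}$.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ for which

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2, \tag{2.2}$$

and put $z_k=x_k+\alpha_kd_k$.

**Step 4.** Stop if $z_k\in\Omega$ and $\|F(z_k)\|\le\epsilon$. Otherwise put

$$x_{k+1}=P_\Omega[x_k-\mu_kF(z_k)],\qquad \mu_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}.$$

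**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 2.1.** Write $x=x_k$ and $t=\alpha\tau_k$. The trial point in Step 3 is $z=x-tF(x)$, and (2.2), multiplied by $\alpha$, becomes

$$\langle F(z),x-z\rangle\ge\sigma\|x-z\|^2. \tag{2.3}$$

Thus the line search bounds from below the component of $F(z)$ along $x-z$. Since $F(x)$ is parallel to $x-z$, assumption (Ai) bounds the perpendicular component from above. Both bounds are proportional to $\|x-z\|$, which cancels in their ratio.

**Remark 2.2.** The introduction of [2] states monotonicity only for points of $\Omega$. However, inequalities (3.3) and (3.8) of [2] apply it at $z_k$, which may lie outside $\Omega$. We therefore state it on $\mathbb{R}^n$. Example 4.2 shows that the theorem is false if monotonicity holds only on $\Omega$. Our proof uses monotonicity only for the pairs $(x_k,x_{k-1})$ and $(z_k,\bar x)$ with $\bar x\in\Lambda$, and [2] uses it for both.

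## 3 Convergence Analysis

The first lemma contains the angle bound.

**Lemma 3.1.** *Let $F(x)\ne0$ and $t>0$, and suppose that $z=x-tF(x)$ satisfies (2.3). Then $\mu=\langle F(z),x-z\rangle/\|F(z)\|^2$ is defined, and $x^+=P_\Omega[x-\mu F(z)]$ satisfies*

$$\|x^+-\bar x\|^2\le\|x-\bar x\|^2-\frac{\sigma^2}{\sigma^2+L^2}\|x-z\|^2\quad\text{for all }\bar x\in\Lambda. \tag{3.1}$$

*Proof.* Since $z\ne x$, (2.3) gives $F(z)\neq0$ and $\mu>0$. Let $\varphi$ be the angle between $F(z)$ and $x-z$. Then $\|F(z)\|\sin\varphi$ is the distance from $F(z)$ to the line spanned by $x-z$, and this line contains $F(x)$. By (Ai) and (2.3),

$$\|F(z)\|\sin\varphi\le\|F(z)-F(x)\|\le L\|x-z\|,\qquad \|F(z)\|\cos\varphi\ge\sigma\|x-z\|.$$

Hence $0\le\tan\varphi\le L/\sigma$, and so $\cos^2\varphi\ge\sigma^2/(\sigma^2+L^2)$.

Monotonicity and $F(\bar x)=0$ give $\langle F(z),x-\bar x\rangle\ge\langle F(z),x-z\rangle=\mu\|F(z)\|^2$. By (2.1),

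$$\|x^+-\bar x\|^2\le\|x-\bar x-\mu F(z)\|^2\le\|x-\bar x\|^2-\mu^2\|F(z)\|^2.$$

Since $\mu\|F(z)\|=\|x-z\|\cos\varphi$, this proves (3.1). □

The second lemma is the usual backtracking estimate.

**Lemma 3.2.** *Suppose that Algorithm 1 reaches Step 2 of iteration $k$, with $s_{k-1},d_{k-1}\ne0$ if $k\ge1$. Then Steps 2 and 3 are well defined, and*

$$t_k:=\alpha_k\tau_k\ \ge\ a:=\min\Big\{\kappa,\ \frac{\kappa}{L+r},\ \frac{\rho}{L+\sigma}\Big\}. \tag{3.2}$$

*Proof.* By Step 1, $F(x_k)\neq0$. For $k\ge1$, monotonicity and (Ai) give

$$0<\langle\nu_{k-1},s_{k-1}\rangle\le\|\nu_{k-1}\|\|s_{k-1}\|\le(L+r)\|s_{k-1}\|^2.$$

So $\lambda_k$, $\gamma_k$ and their convex combination $\tau_k$ are defined and are at least $1/(L+r)$. As $\tau_0=1$, we have $\kappa\tau_k\ge a$ in all cases.

For $z=x_k-tF(x_k)$ with $t>0$, (Ai) gives

$$\langle F(z),x_k-z\rangle\ge\langle F(x_k),x_k-z\rangle-L\|x_k-z\|^2=\Big(\frac1t-L\Big)\|x_k-z\|^2.$$

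Every $t\le1/(L+\sigma)$ therefore passes the test (2.3), and the line search ends. Either the first trial is accepted and $t_k=\kappa\tau_k\ge a$, or $t_k/\rho$ was rejected and $t_k>\rho/(L+\sigma)\ge a$. □

The following theorem contains [2, Theorem 3.3].

**Theorem 3.3.** *Let $F$ be monotone on $\mathbb{R}^n$, and let (Ai) and (Aii) hold. Put $c=a\sigma/\sqrt{\sigma^2+L^2}$, with $a$ as in (3.2). Then Algorithm 1 is well defined, and whenever it generates $x_N$,*

$$\sum_{k=0}^{N-1}\|F(x_k)\|^2\le\frac{\operatorname{dist}(x_0,\Lambda)^2}{c^2}. \tag{3.3}$$

*In particular, if the algorithm does not stop, then*

$$\lim_{k\to\infty}\|F(x_k)\|=0,$$

*and $\{x_k\}$ converges to a solution of (1.1).*

*Proof.* Consider an iteration that satisfies the hypothesis of Lemma 3.2. Then $\|x_k-z_k\|=t_k\|F(x_k)\|\ge a\|F(x_k)\|>0$. By Lemma 3.1, the update in Step 4 is defined and satisfies

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-c^2\|F(x_k)\|^2\quad\text{for all }\bar x\in\Lambda. \tag{3.4}$$

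Here $d_k\ne0$, and (3.4) forces $s_k\ne0$. By induction from $k=0$, the algorithm is well defined and every update satisfies (3.4). Summing (3.4) gives (3.3). Hence $\|F(x_k)\|\to0$ if the algorithm does not stop.

For the last assertion, (3.4) shows that $\{x_k\}$ is bounded, so it has a cluster point $x^*\in\Omega$. By continuity, $F(x^*)=0$. By (3.4) again, $\|x_k-x^*\|$ is nonincreasing, so it tends to $0$. □

**Remark 3.4.** If $\epsilon>0$, every term of the sum in (3.3) exceeds $\epsilon^2$. The algorithm therefore stops after at most $\operatorname{dist}(x_0,\Lambda)^2/(c\epsilon)^2$ updates.

## 4 Examples

Numerical experiments with Algorithm 1 are reported in [2]. The two examples below are computed exactly and are not needed for the proof.

**Example 4.1 (the constant in (3.1) is sharp).** Let $\Omega=\mathbb{R}^2$ and $F(x)=LJx$, where $J$ is the rotation through $\pi/2$. This mapping is monotone and $L$-Lipschitz, and $\Lambda=\{0\}$. For $x\ne0$ and $t=1/\sigma$,

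$$x-z=\frac{L}{\sigma}Jx,\qquad F(z)=LJx+\frac{L^2}{\sigma}x.$$

Thus (2.3) holds with equality, and $\tan\varphi=L/\sigma$. Since also $\langle F(z),z\rangle=0$ and $P_\Omega$ is the identity, (3.1) holds with equality. This is the first step of Algorithm 1 from $x_0=x$ when $\kappa=1/\sigma$ and $\epsilon=0$.

**Example 4.2 (monotonicity on $\Omega$ alone is not enough).** Let $\Omega=\mathbb{R}\times\{0\}$ and $F(u,v)=(v,u)$. Then (Ai) holds with $L=1$, and $\Lambda=\{0\}$. The mapping is monotone on $\Omega$, because $\langle F(x)-F(y),x-y\rangle=0$ for $x,y\in\Omega$.

Take $x_0=(1,0)$, $\epsilon=0$ and any admissible $\rho,\sigma,\kappa,r$. If $x_k=(u_k,0)$ with $u_k>0$, then

$$z_k=(u_k,-t_ku_k),\qquad F(z_k)=(-t_ku_k,u_k),\qquad \mu_k=\frac{t_k}{1+t_k^2},$$

and therefore

$$u_{k+1}=\Big(1+\frac{t_k^2}{1+t_k^2}\Big)u_k.$$

The proof of Lemma 3.2 uses monotonicity only on $\Omega$. By induction, every iteration is defined and $t_k\ge a$. Consequently $\|F(x_k)\|=u_k\to\infty$.

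## 5 Conclusions

For a monotone Lipschitz mapping on $\mathbb{R}^n$ with a zero in $\Omega$, global convergence of the HSG method follows from the one-step inequality (3.4). That inequality combines the angle bound $\tan\varphi\le L/\sigma$ with the step bound $t_k\ge a$. It also shows that the method is well defined, that the residuals are square summable, and that $O(\epsilon^{-2})$ iterations suffice to reach tolerance $\epsilon$. The spectral parameter enters only through its positive lower bound, so the same proof applies to any rule that keeps $\tau_k$ above a positive constant.
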